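\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,bm}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathrm{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\diag}{diag}

\title{A correlation inequality for Wishart matrices and the scope of the block Gaussian product inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

{\small
\noindent
\textbf{Abstract:}
The block form of the Gaussian product inequality compares a product moment with the product of the moments of two groups of its factors. It is shown to hold for the diagonal entries of any Wishart matrix with $\nu \geq 2$ degrees of freedom, for every covariance matrix and all nonnegative real exponents. When $\nu = 1$, that is, for the squared components of a centered Gaussian vector, it is shown to hold for all splits and all nonnegative integer exponents if and only if the correlations can be made nonnegative by changes of sign. The first result is deduced from a correlation inequality for non-decreasing convex functions of suitably transformed traces and principal minors, whose proof uses a Hessian with entries in a Clifford algebra. As a by-product, Lieb's inequality for $\alpha$-permanents with $\alpha > 0$ holds for real positive semidefinite matrices of all orders if and only if $2\alpha \in \{2, 3, \ldots\}$.}

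\section{Introduction\label{sec:1}}

Let $\bm{X} = (X_1, \ldots, X_d)$ be a centered Gaussian random vector with covariance matrix $\Sigma$. The Gaussian product inequality (GPI) asserts that, for all reals $p_1, \ldots, p_d \in [0, \infty)$,
\begin{equation}
\label{eq:GPI}
\E \left( \prod_{i=1}^d |X_i|^{2p_i} \right) \geq \prod_{i=1}^d \E \big( |X_i|^{2p_i} \big).
\end{equation}
It was a conjecture until its recent proof by Ouimet and Greaves~\cite{OG}. A stronger statement, which yields~\eqref{eq:GPI} by iteration, is that for every $k \in \{1, \ldots, d-1\}$,
\begin{equation}
\label{eq:block}
\E \left( \prod_{i=1}^d |X_i|^{2p_i} \right) \geq \E \left( \prod_{i=1}^k |X_i|^{2p_i} \right) \E \left( \prod_{i=k+1}^d |X_i|^{2p_i} \right).
\end{equation}
This will be called the block GPI. Unlike~\eqref{eq:GPI}, it can fail when $d \geq 3$, and the problem is to decide when it holds.

The known answers are sufficient conditions on $\Sigma$. Karlin and Rinott~\cite{KR} obtained \eqref{eq:block} when $(|X_1|, \ldots, |X_d|)$ is multivariate totally positive of order~$2$. For integer exponents, Genest and Ouimet~\cite{GO} gave a combinatorial proof of~\eqref{eq:GPI} under a weaker condition of complete positivity. Russell and Sun~\cite{RS} then proved~\eqref{eq:block} for integer exponents whenever the correlations are nonnegative up to changes of sign, which is Condition~(IV) in the hierarchy of~\cite{GO}. Under the same condition, and again for integer exponents, Edelmann, Richards, and Royen~\cite{ERR} extended the result to the multivariate gamma distributions of Krishnamoorthy and Parthasarathy~\cite{KP}. For the diagonal of a Wishart matrix $W$ with $\nu$ degrees of freedom, their inequality reads
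\begin{equation}
\label{eq:blockW}
\E \left( \prod_{i=1}^d W_{ii}^{p_i} \right) \geq \E \left( \prod_{i=1}^k W_{ii}^{p_i} \right) \E \left( \prod_{i=k+1}^d W_{ii}^{p_i} \right),
\end{equation}
and \eqref{eq:block} is the case $\nu = 1$.

This paper determines what role the sign condition actually plays in~\eqref{eq:blockW}. When $\nu \geq 2$, it is superfluous: Corollary~\ref{cor:1} shows that \eqref{eq:blockW} holds for every $\Sigma$ and all nonnegative real exponents. When $\nu = 1$, it cannot be weakened: Proposition~\ref{prop:3} shows that it is necessary for \eqref{eq:block} to hold for all $k$ and all nonnegative integer exponents. In dimension $d \geq 3$, these two cases exhaust the degrees of freedom for which the Wishart family is defined.

The case $\nu \geq 2$ is a consequence of the main result, Proposition~\ref{prop:1}. It states that square-integrable functions of two complementary diagonal blocks of $W$ are nonnegatively correlated if they are convex and non-decreasing in suitably transformed traces and in logarithms of principal minors of order at most $\nu - 2$. The same result gives a block inequality for principal minors (Corollary~\ref{cor:2}). Combined with a theorem of Br\"and\'en~\cite{Br}, it also identifies all $\alpha > 0$ for which Lieb's permanent inequality~\cite{Lieb} extends to $\alpha$-permanents of real positive semidefinite matrices (Corollary~\ref{cor:3}).

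The closest earlier results are the Gaussian correlation inequalities of Hu~\cite{Hu} for convex functions and of Barthe and Cordero-Erausquin~\cite{BCE} for plurisubharmonic functions with circular symmetry. The idea of expressing a covariance through a product of two positive semidefinite Hessians comes from these papers. When $\nu$ is an even integer, the $W_{ii}$ are squared norms of complex Gaussian vectors, and \eqref{eq:blockW} already follows from~\cite{BCE}; for $\nu = 2$ and integer exponents, it is Lieb's inequality. No complex structure is available when $\nu$ is odd or is not an integer. The new ingredient is a covariance identity, valid for all Wishart matrices, in which a Clifford algebra replaces the complex numbers. In a related direction, Wang~\cite{Wang} recently used subharmonicity to prove product inequalities for disjoint principal minors, a problem raised in~\cite{GOR}. That problem is the analog of~\eqref{eq:GPI}, in which all factors are separated, whereas in \eqref{eq:blockW} each group keeps its internal dependence.

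Notation and background are collected in Section~\ref{sec:2}. The correlation inequality is proved in Section~\ref{sec:3} and applied in Section~\ref{sec:4}. The case $\nu = 1$ is treated in Section~\ref{sec:5}, and some questions left open are listed in Section~\ref{sec:6}. A lemma on the positivity of certain Hessians is deferred to the Appendix.

\section{Background\label{sec:2}}

Let $\mathcal{S}_d^+$ be the cone of real symmetric positive semidefinite $d \times d$ matrices, and let $\succeq$ denote the corresponding order. The principal submatrix of $w$ indexed by a set $S$ is written $w_S$. Factors with a zero exponent are always taken to be~$1$.

Let $\mathcal{G}_d = \{1, \ldots, d-1\} \cup (d-1, \infty)$. For $\nu \in \mathcal{G}_d$ and $\Sigma = (\sigma_{ij}) \in \mathcal{S}_d^+$, the Wishart distribution $\mathcal{W}_d(\nu, \Sigma)$ is the law of a random matrix $W$ in $\mathcal{S}_d^+$ such that
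\begin{equation}
\label{eq:mgf}
\E \big[ \exp \{ \tr (UW)/2 \} \big] = \det (I - \Sigma U)^{-\nu/2}
\end{equation}
for every symmetric matrix $U$ close to $0$. When $\Sigma$ is nonsingular, no other value of $\nu > 0$ is possible; see, e.g.,~\cite{PR}. The following standard facts can be read off~\eqref{eq:mgf}.

\begin{description}
\item[(W1)] For any matrix $L$ with $d$ columns, $LWL^\top$ is Wishart with parameters $\nu$ and $L \Sigma L^\top$.
\item[(W2)] For $U$ close to $0$, reweighting the law of $W$ proportionally to $\exp \{ \tr(UW)/2 \}$ gives the Wishart distribution with parameters $\nu$ and $(I - \Sigma U)^{-1} \Sigma$.
\item[(W3)] One has $\E (W_{ij}) = \nu \sigma_{ij}$ and $\cov (W_{ij}, W_{\ell m}) = \nu (\sigma_{i\ell} \sigma_{jm} + \sigma_{im} \sigma_{j\ell})$.
\end{description}

The sign condition mentioned in the Introduction is the following; its label is that of~\cite{GO}.

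\begin{description}
\item[(IV)] There is a diagonal matrix $D$ with diagonal entries $\pm 1$ such that all entries of $D \Sigma D$ are nonnegative.
\end{description}

A small example shows why the value $\nu = 2$ matters. For $\rho \in (0,1)$ and $0 < 2\delta^2 < 1 - \rho$, the matrix
\begin{equation}
\label{eq:example}
\Sigma = \begin{pmatrix} 1 & \rho & \delta \\ \rho & 1 & -\delta \\ \delta & -\delta & 1 \end{pmatrix}
\end{equation}
is positive definite and violates Condition~(IV). Expanding~\eqref{eq:mgf} gives
\begin{equation}
\label{eq:gap}
\cov (W_{11} W_{22}, W_{33}) = 4 \nu \delta^2 (\nu - 2\rho),
\end{equation}
which is nonnegative for all $\rho \in (0,1)$ exactly when $\nu \geq 2$.

The functions to which the main result applies are defined in terms of the increasing map
$$
h_\nu (t) = \int_1^t s^{-\nu/2} \, ds, \quad t \in (0, \infty).
$$
Up to an increasing affine transformation, $h_\nu(t)$ equals $\sqrt{t}$ if $\nu = 1$, $\ln t$ if $\nu = 2$, and $-t^{1-\nu/2}$ if $\nu > 2$.

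\begin{definition}
\label{def:1}
Fix $\nu \in \mathcal{G}_d$, $\Sigma \in \mathcal{S}_d^+$, and $A \subseteq \{1, \ldots, d\}$. A basic function of $w_A$ is a function of one of the following two types:
\begin{itemize}
\item[(i)] $u(w) = h_\nu \{ \tr (M w_A) \}$, where $M \succeq 0$ and $\tr (M \Sigma_A) > 0$;
\item[(ii)] $u(w) = \ln \det (w_S)$, where $S \subseteq A$, $1 \leq |S| \leq \nu - 2$, and $\Sigma_S$ is nonsingular.
\end{itemize}
A function of $w_A$ is called $\nu$-convex if it has the form $\Phi (u_1, \ldots, u_n)$, where $u_1, \ldots, u_n$ are basic functions of $w_A$ and $\Phi : I_1 \times \cdots \times I_n \to \mathbb{R}$ is convex and non-decreasing in each argument. Here, $I_a$ is the range of $h_\nu$ if $u_a$ is of type (i), and $I_a = \mathbb{R}$ otherwise.
\end{definition}

The conditions on $\Sigma$ ensure that basic functions are almost surely well defined under $\mathcal{W}_d(\nu, \Sigma)$.

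The proofs use real symmetric matrices $\gamma_1, \ldots, \gamma_d$ of order $2^d$ satisfying the Clifford relations $\gamma_i \gamma_j + \gamma_j \gamma_i = 2 \delta_{ij} I$. One can take
$$
\gamma_i = \begin{pmatrix} 1 & 0 \\ 0 & -1 \end{pmatrix}^{\otimes (i-1)} \otimes \begin{pmatrix} 0 & 1 \\ 1 & 0 \end{pmatrix} \otimes \begin{pmatrix} 1 & 0 \\ 0 & 1 \end{pmatrix}^{\otimes (d-i)}.
$$
Given $w \in \mathcal{S}_d^+$, set $x_i = \sum_j (w^{1/2})_{ij} \gamma_j$. These symmetric matrices satisfy
\begin{equation}
\label{eq:cliff}
x_i x_j + x_j x_i = 2 w_{ij} I.
\end{equation}
Write $\tau = 2^{-d} \tr$. Relation~\eqref{eq:cliff} and the cyclic invariance of the trace imply that
\begin{equation}
\label{eq:traces}
\tau (x_i x_j) = w_{ij}, \quad \tau (x_i x_j x_m x_\ell) = w_{ij} w_{\ell m} - w_{im} w_{j \ell} + w_{i\ell} w_{jm}.
\end{equation}

Finally, let $\partial_{ij}$ denote differentiation of a function of a symmetric matrix in the direction $(e_i e_j^\top + e_j e_i^\top)/2$, where $e_1, \ldots, e_d$ is the standard basis. Thus $\partial_{ij} \tr (Mw) = M_{ij}$ for every symmetric matrix $M$.

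\begin{definition}
\label{def:2}
The Clifford Hessian of a smooth function $f$ of $w_A$, at a point $w \in \mathcal{S}_d^+$, is the symmetric block matrix $H^f = (H^f_{ij})_{i,j \in A}$ with blocks
$$
H^f_{ij} = 2 \nu \, (\partial_{ij} f) \, I + 4 \sum_{\ell, m \in A} (\partial_{i\ell} \partial_{jm} f) \, x_\ell x_m .
$$
\end{definition}

To motivate this definition, suppose that $\nu$ is an integer and view $f(YY^\top)$ as a function of a matrix $Y$ with $\nu$ columns. Up to the choice of the matrices satisfying~\eqref{eq:cliff}, the block $H^f_{ij}$ is obtained by applying to this function the Dirac operators in the $i$th and $j$th rows of $Y$. It corresponds to the ordinary Hessian if $\nu = 1$, to the complex Hessian if $\nu = 2$, and to Alesker's quaternionic Hessian~\cite{Al} if $\nu = 4$. This interpretation is not used below.

\section{A correlation inequality for Wishart matrices\label{sec:3}}

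Throughout this section, fix $\nu \in \mathcal{G}_d$, $\Sigma \in \mathcal{S}_d^+$, and $k \in \{1, \ldots, d-1\}$. Set $A = \{1, \ldots, k\}$ and $B = \{k+1, \ldots, d\}$, and let $C = (\sigma_{i\ell})_{i \in A, \ell \in B}$. As in Royen's proof of the Gaussian correlation inequality~\cite{Ro14}, consider the positive semidefinite matrices
$$
\Sigma(r) = \begin{pmatrix} \Sigma_A & rC \\ rC^\top & \Sigma_B \end{pmatrix}, \quad r \in [0,1].
$$
Let $\E_r$ denote expectation when $W \sim \mathcal{W}_d \{\nu, \Sigma(r)\}$. By~\eqref{eq:mgf}, the laws of $W_A$ and $W_B$ do not depend on $r$, and these two blocks are independent when $r = 0$. The main result of the paper is as follows.

\begin{proposition}
\label{prop:1}
Let $f$ and $g$ be $\nu$-convex functions of $w_A$ and $w_B$, respectively, such that $f(W_A)$ and $g(W_B)$ are square integrable. Then the map $r \mapsto \E_r \{ f(W_A) g(W_B) \}$ is non-decreasing on $[0,1]$. In particular, if $W \sim \mathcal{W}_d(\nu, \Sigma)$, then
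$$
\E \{ f(W_A) g(W_B) \} \geq \E \{ f(W_A) \} \, \E \{ g(W_B) \}.
$$
\end{proposition}

The proof rests on an identity. For smooth functions $f$ of $w_A$ and $g$ of $w_B$, define
\begin{equation}
\label{eq:pairing}
[f,g] = \sum_{i,j \in A} \sum_{\ell, m \in B} \sigma_{i\ell} \, \sigma_{jm} \, \tau \big( H^f_{ij} H^g_{m\ell} \big) = 2^{-d} \tr \big\{ H^f (C \otimes I) H^g (C \otimes I)^\top \big\}.
\end{equation}
The second expression shows that $[f,g] \geq 0$ wherever $H^f \succeq 0$ and $H^g \succeq 0$. By~\eqref{eq:traces}, the first expression is bilinear in the first- and second-order derivatives of $f$ and $g$, with coefficients that are polynomials in $w$.

Call a function \emph{regular} if it is smooth on a neighborhood of the positive semidefinite cone and if, on this cone, it is bounded by a polynomial together with its derivatives of orders $1$ and $2$.

\begin{proposition}
\label{prop:2}
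Let $f$ and $g$ be regular functions of $w_A$ and $w_B$, respectively. Then, for every $r \in [0,1]$,
\begin{equation}
\label{eq:identity}
\E_r (fg) - \E_0 (fg) = \int_0^r \int_0^s (t/s)^{\nu - 1} \, \E_t \big( [f,g] \big) \, dt \, ds .
\end{equation}
\end{proposition}

\begin{proof}
Consider first the functions $f = \exp \{ \tr (U_A w_A)/2 \}$ and $g = \exp \{ \tr (U_B w_B)/2 \}$, where the block-diagonal matrix $U = \diag (U_A, U_B)$ is real, symmetric, and close to $0$. Set
$$
\varphi(r) = \E_r (fg) = \det \{ I - \Sigma(r) U \}^{-\nu/2}, \quad K = U \{ I - \Sigma(r) U \}^{-1} = \begin{pmatrix} K_A & N \\ N^\top & K_B \end{pmatrix},
$$
and introduce the following three functions of $r$:
$$
a_1 = \tr (N C^\top), \quad a_2 = \tr \{ (N C^\top)^2 \}, \quad a_3 = \tr (K_A C K_B C^\top).
$$
Both sides of~\eqref{eq:identity} will be expressed in terms of these quantities.

Differentiation with respect to $r$ gives $(\ln \varphi)' = (\nu/2) \tr (K \Sigma') = \nu a_1$ and $K' = K \Sigma' K$. Hence $N' = K_A C K_B + N C^\top N$, so that $a_1' = a_2 + a_3$ and
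\begin{equation}
\label{eq:derivs}
\varphi' = \nu a_1 \varphi, \quad \varphi'' = \{ \nu^2 a_1^2 + \nu (a_2 + a_3) \} \varphi .
\end{equation}
If $U$ is invertible, then $K^{-1} = U^{-1} - \Sigma(r)$, and the upper blocks of this matrix are $Q = U_A^{-1} - \Sigma_A$ and $-rC$. The equations $K K^{-1} = K^{-1} K = I$ yield
$$
K_A Q - r N C^\top = I, \quad Q N = r C K_B .
$$
Multiply the first relation by $N$ on the right and use the second one to get $N = r (K_A C K_B - N C^\top N)$. Therefore,
\begin{equation}
\label{eq:key}
a_1 = r (a_3 - a_2),
\end{equation}
and this extends to singular $U$ by continuity. From~\eqref{eq:derivs} and~\eqref{eq:key}, one finds that, for $r \in (0,1]$,
\begin{equation}
\label{eq:lhs}
\varphi'' + \frac{\nu - 1}{r} \, \varphi' = \{ \nu^2 a_1^2 + \nu (2 - \nu) a_2 + \nu^2 a_3 \} \varphi .
\end{equation}

Next, set $y_i = \sum_j U_{ij} x_j$ and $V = U W U$, where the $x_j$ are associated with $W$. Then
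$$
H^f_{ij} = (\nu U_{ij} I + y_i y_j) f, \quad H^g_{m\ell} = (\nu U_{m\ell} I + y_m y_\ell) g .
$$
The matrices $y_i$ satisfy~\eqref{eq:cliff}, and hence~\eqref{eq:traces}, with $V$ in place of $w$. Thus, for $i, j \in A$ and $\ell, m \in B$,
\begin{equation}
\label{eq:three}
\tau \big( H^f_{ij} H^g_{m\ell} \big) = \big\{ (\nu U_{ij} + V_{ij}) (\nu U_{\ell m} + V_{\ell m}) + V_{i\ell} V_{jm} - V_{im} V_{j\ell} \big\} fg .
\end{equation}
Reweight the law of $W$ by $fg / \varphi(r)$. By (W1) and (W2), the matrix $V$ is then Wishart with parameters $\nu$ and
$$
M = U \{ I - \Sigma(r) U \}^{-1} \Sigma(r) U = K - U .
$$
The off-diagonal blocks of $M$ and $K$ coincide. By (W3), the three products within braces in~\eqref{eq:three} have respective expectations
\begin{gather*}
\nu^2 K_{ij} K_{\ell m} + \nu (K_{i\ell} K_{jm} + K_{im} K_{j\ell}), \\
\nu^2 K_{i\ell} K_{jm} + \nu (M_{ij} M_{\ell m} + K_{im} K_{j\ell}), \\
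\nu^2 K_{im} K_{j\ell} + \nu (M_{ij} M_{\ell m} + K_{i\ell} K_{jm}).
\end{gather*}
Adding the first two and subtracting the third gives
$$
\E_r \big\{ \tau \big( H^f_{ij} H^g_{m\ell} \big) \big\} = \big\{ \nu^2 K_{i\ell} K_{jm} + \nu (2 - \nu) K_{im} K_{j\ell} + \nu^2 K_{ij} K_{\ell m} \big\} \varphi .
$$
After multiplication by $\sigma_{i\ell} \sigma_{jm}$ and summation, one sees that $\E_r ([f,g])$ is the right-hand side of~\eqref{eq:lhs}. In other words,
$$
\{ r^{\nu - 1} \varphi'(r) \}' = r^{\nu - 1} \, \E_r \big( [f,g] \big).
$$
By~\eqref{eq:derivs} and~\eqref{eq:key}, one has $r^{\nu-1} \varphi'(r) = O(r^\nu)$ as $r \to 0$. Two integrations now give~\eqref{eq:identity} for this choice of $f$ and $g$.

It remains to pass to regular functions. There is a constant $c > 0$ such that $\E_r \{ \exp (c \tr W) \}$ is bounded on $[0,1]$. For the exponentials above, both sides of~\eqref{eq:identity} are therefore holomorphic functions of the complex symmetric matrices $U_A$ and $U_B$, as long as their real parts are small. Hence~\eqref{eq:identity} also holds when $U_A$ and $U_B$ are purely imaginary. By Fourier inversion, bilinearity, and Fubini's theorem, it then holds for all smooth compactly supported $f$ and $g$.

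Now let $f$ be regular, and let $\chi$ be a smooth compactly supported function equal to $1$ near $0$. On a neighborhood of the cone, $f_n (w_A) = \chi (w_A / n) f (w_A)$ agrees with a smooth compactly supported function. As $n \to \infty$, the functions $f_n$ and their derivatives of orders $1$ and $2$ converge pointwise to those of $f$, and on the cone they are bounded by a polynomial that does not depend on $n$. Treat $g$ likewise. The moments of $W$ are bounded uniformly in $r$, and the kernel $(t/s)^{\nu-1}$ is integrable on $\{0 < t < s < 1\}$. Dominated convergence completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:1}]
The laws of $W_A$ and $W_B$ do not depend on $r$. By the Cauchy--Schwarz inequality, the asserted monotonicity is thus preserved under $L^2$ limits of $f(W_A)$ and $g(W_B)$. By Proposition~\ref{prop:2} and~\eqref{eq:pairing}, it holds when $f$ and $g$ are regular and have positive semidefinite Clifford Hessians on $\mathcal{S}_d^+$. It therefore suffices to show that any square-integrable $\nu$-convex function $f = \Phi (u_1, \ldots, u_n)$ lies in the $L^2$ closure $\mathcal{F}$ of the set of regular functions with this property.

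Assume first that $\Phi$ is smooth, convex, non-decreasing, and bounded below on $\mathbb{R}^n$, with bounded derivatives of orders $1$ and $2$. For $\varepsilon \in (0,1]$, the function $f_\varepsilon (w_A) = f (w_A + \varepsilon I)$ is regular, and $H^{f_\varepsilon} \succeq 0$ by Lemma~\ref{lem:A1}. Moreover, $\inf \Phi \leq f_\varepsilon \leq f_1$, and $f_\varepsilon (W_A) \to f(W_A)$ almost surely as $\varepsilon \to 0$. Hence $f \in \mathcal{F}$.

Next, assume that $\Phi = \max (\ell_0, \ldots, \ell_m)$, where $\ell_0$ is constant and $\ell_1, \ldots, \ell_m$ are affine functions with nonnegative slopes. As $\beta \to \infty$, the functions $\beta^{-1} \ln (e^{\beta \ell_0} + \cdots + e^{\beta \ell_m})$ converge uniformly to $\Phi$. They are of the previous type, so again $f \in \mathcal{F}$.

In general, $\Phi$ is the supremum of its supporting affine functions at a countable dense set of points of its open domain, and their slopes are nonnegative because $\Phi$ is non-decreasing. For each constant $c$, the function $\max (\Phi, c)$ is thus an increasing limit of maxima of the type just considered. Dominated convergence gives $\max (f, c) \in \mathcal{F}$, and letting $c \to -\infty$ gives $f \in \mathcal{F}$.
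\end{proof}

\section{The block GPI with at least two degrees of freedom\label{sec:4}}

When $\nu \geq 2$, products of powers are $\nu$-convex. This leads to the following result, in which no condition is placed on $\Sigma$.

\begin{corollary}
\label{cor:1}
Let $W \sim \mathcal{W}_d (\nu, \Sigma)$, where $\nu \in \mathcal{G}_d$, $\nu \geq 2$, and $\Sigma \in \mathcal{S}_d^+$. Then inequality~\eqref{eq:blockW} holds for every $k \in \{1, \ldots, d-1\}$ and all reals $p_1, \ldots, p_d \in [0, \infty)$. If $\nu > 2$ and all the $p_i$ and $\sigma_{ii}$ are positive, equality holds if and only if $\sigma_{i\ell} = 0$ whenever $i \leq k < \ell$.
\end{corollary}

\begin{proof}
If $\sigma_{ii} = 0 < p_i$ for some $i$, both sides vanish. Otherwise, $u_i = h_\nu (w_{ii})$ is a basic function for each $i$ with $p_i > 0$. The derivative of $\ln \circ \, h_\nu^{-1}$ at the point $h_\nu(t)$ equals $t^{\nu/2 - 1}$, which is positive and non-decreasing in $t$ because $\nu \geq 2$. Hence $\ln \circ \, h_\nu^{-1}$ is convex and increasing, and
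$$
\prod_{i \in A} w_{ii}^{p_i} = \exp \Big\{ \sum_{i \in A : \, p_i > 0} p_i \ln h_\nu^{-1} (u_i) \Big\}
$$
is $\nu$-convex. The same holds for $B$, and Proposition~\ref{prop:1} gives~\eqref{eq:blockW}.

For the second claim, put $t_i = w_{ii} + \varepsilon$ with $\varepsilon > 0$, and consider the regular functions $f = \prod_{i \in A} t_i^{p_i}$ and $g = \prod_{\ell \in B} t_\ell^{p_\ell}$. The only nonzero block of the Clifford Hessian of $\ln t_i$ is the $i$th diagonal one, which equals $(2\nu / t_i - 4 w_{ii} / t_i^2) I \succeq 2 (\nu - 2) I / t_i$. By the chain rule~\eqref{eq:chain}, one has $H^f \succeq 2 (\nu - 2) f \diag (p_i / t_i) \otimes I$, and similarly for $g$. Consequently,
$$
[f,g] \geq 4 (\nu - 2)^2 fg \sum_{i \in A} \sum_{\ell \in B} \frac{p_i \, p_\ell \, \sigma_{i\ell}^2}{t_i \, t_\ell} .
$$
Insert this bound in~\eqref{eq:identity} with $r = 1$ and let $\varepsilon \to 0$. By Fatou's lemma, inequality~\eqref{eq:blockW} is strict if $C \neq 0$. If $C = 0$, the two blocks are independent and equality holds.
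\end{proof}

The threshold $2$ cannot be lowered within the multivariate gamma family. In dimension~$3$, the distribution defined by restricting~\eqref{eq:mgf} to diagonal matrices $U$ exists for every real $\nu \geq 1$; see Theorem~2 of Royen~\cite{Ro16}. Formula~\eqref{eq:gap} applies to it and shows that~\eqref{eq:blockW} fails for some $\Sigma$ whenever $\nu \in [1,2)$.

The next result allows principal minors as factors, and these minors may overlap.

\begin{corollary}
\label{cor:2}
Let $W$ be as in Corollary~\ref{cor:1}. Let $S_1, \ldots, S_n$ be nonempty subsets of $\{1, \ldots, d\}$, each having either one element or at most $\nu - 2$ elements, and let $m \in \{1, \ldots, n-1\}$. Assume either that $S_1 \cup \cdots \cup S_m$ and $S_{m+1} \cup \cdots \cup S_n$ are disjoint, or that $\nu \in \mathcal{G}_{2d}$, as is the case when $\nu$ is an integer. Then, for all reals $p_1, \ldots, p_n \in [0, \infty)$,
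$$
\E \left\{ \prod_{a=1}^n \det (W_{S_a})^{p_a} \right\} \geq \E \left\{ \prod_{a=1}^m \det (W_{S_a})^{p_a} \right\} \E \left\{ \prod_{a=m+1}^n \det (W_{S_a})^{p_a} \right\} .
$$
\end{corollary}

\begin{proof}
If $\Sigma_{S_a}$ is singular for some $a$ with $p_a > 0$, both sides vanish. Otherwise, the two products on the right are $\nu$-convex, by the argument given for Corollary~\ref{cor:1}. If the two unions are disjoint, apply Proposition~\ref{prop:1} after relabeling the indices. If $\nu \in \mathcal{G}_{2d}$, apply it to the $2d \times 2d$ Wishart matrix $L W L^\top$ with $L = (I \ \ I)^\top$, whose two diagonal blocks both equal $W$.
\end{proof}

Finally, recall that the $\alpha$-permanent of a $d \times d$ matrix $\Sigma$ is
$$
\per_\alpha (\Sigma) = \sum_{\pi} \alpha^{c(\pi)} \prod_{i=1}^d \sigma_{i \pi(i)},
$$
where the sum is over all permutations of $\{1, \ldots, d\}$ and $c(\pi)$ is the number of cycles of $\pi$. For Hermitian positive semidefinite matrices, Lieb~\cite{Lieb} proved that
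\begin{equation}
\label{eq:Lieb}
\per_\alpha (\Sigma) \geq \per_\alpha (\Sigma_A) \, \per_\alpha (\Sigma_B)
\end{equation}
when $\alpha = 1$, and Frenkel~\cite{Fr} extended this to nonnegative integers $\alpha$ and to reals $\alpha \geq d - 1$. For real matrices, the values of $\alpha$ that are valid in all orders can now be listed.

\begin{corollary}
\label{cor:3}
Let $\alpha \in (0, \infty)$. Inequality~\eqref{eq:Lieb} holds for all integers $d > k \geq 1$ and all $\Sigma \in \mathcal{S}_d^+$ if and only if $2 \alpha \in \{2, 3, \ldots\}$.
\end{corollary}

\begin{proof}
If $W \sim \mathcal{W}_d (\nu, \Sigma)$, then $\E (W_{11} \cdots W_{dd}) = 2^d \per_{\nu/2} (\Sigma)$; see Vere-Jones~\cite{VJ}. Sufficiency thus follows from Corollary~\ref{cor:1}.

Conversely, iteration of~\eqref{eq:Lieb} gives $\per_\alpha (\Sigma) \geq \alpha^d \sigma_{11} \cdots \sigma_{dd} \geq 0$. Br\"and\'en~\cite{Br} proved that if $\alpha > 0$ and $\per_\alpha$ is nonnegative on real positive semidefinite matrices of all orders, then $2\alpha$ is an integer. The value $2 \alpha = 1$ is excluded by the matrix~\eqref{eq:example} with $\rho > 1/2$, in view of~\eqref{eq:gap}.
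\end{proof}

\section{With one degree of freedom, the block GPI implies Condition~(IV)\label{sec:5}}

The situation is different for Gaussian vectors themselves. The next result shows that the sufficient condition of Russell and Sun~\cite{RS} is also necessary.

\begin{proposition}
\label{prop:3}
Let $\bm{X}$ be a centered Gaussian random vector with covariance matrix $\Sigma \in \mathcal{S}_d^+$. Inequality~\eqref{eq:block} holds for all $k \in \{1, \ldots, d-1\}$ and all nonnegative integers $p_1, \ldots, p_d$ if and only if $\Sigma$ satisfies Condition~(IV).
\end{proposition}

\begin{proof}
Sufficiency is Lemma~2.3 of~\cite{RS}. Indeed, after the changes of sign, Wick's formula writes the left-hand side of~\eqref{eq:block} as a sum of nonnegative terms indexed by pairings, and the right-hand side retains only the pairings that do not join the two groups.

Suppose now that Condition~(IV) fails. Join two distinct indices $i$ and $j$ when $\sigma_{ij} \neq 0$, and call a cycle of this graph negative if the product of the covariances along it is negative. Such a cycle exists, for otherwise one would obtain Condition~(IV) by choosing signs along a spanning forest. A shortest negative cycle has no chord, because a chord would split it into two shorter cycles, one of which is negative.

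Let $Y_0, Y_1, \ldots, Y_m$, with $m \geq 2$, be the components of $\bm{X}$ along a shortest negative cycle, starting with the one of largest index. Write $Y_i = \langle v_i, \bm{Z} \rangle$, where $\bm{Z}$ is a standard Gaussian vector in $\mathbb{R}^d$. After changes of sign, one can assume that
$$
\langle v_0, v_1 \rangle > 0, \quad \langle v_1, v_2 \rangle > 0, \quad \ldots, \quad \langle v_{m-1}, v_m \rangle > 0, \quad \langle v_m, v_0 \rangle < 0,
$$
and all other pairs of these vectors are orthogonal. It suffices to find positive integers $p_1, \ldots, p_m$ such that
\begin{equation}
\label{eq:violation}
\E \left( Y_0^2 \prod_{i=1}^m Y_i^{2p_i} \right) < \| v_0 \|^2 \, \E \left( \prod_{i=1}^m Y_i^{2p_i} \right).
\end{equation}

Because $\langle v_0, v_1 \rangle$ and $\langle v_0, v_m \rangle$ have opposite signs, there are reals $t_1, \ldots, t_m > 0$ such that $z = t_1 v_1 + \cdots + t_m v_m$ is orthogonal to $v_0$. For $i \in \{1, \ldots, m\}$, set $\xi_i = \langle v_i, z \rangle > 0$ and $q_i = t_i \xi_i$, so that $q_1 + \cdots + q_m = \| z \|^2$. Define
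$$
\Psi(x) = \sum_{i=1}^m q_i \ln \frac{|\langle v_i, x \rangle|}{\xi_i} - \frac{\| x \|^2 - \| z \|^2}{2}, \quad x \in \mathbb{R}^d .
$$
Then $\Psi(z) = 0$ and $\nabla \Psi(z) = 0$, and the Hessian of $\Psi$ at $z$ is $-P$, where
$$
P = I + \sum_{i=1}^m \frac{t_i}{\xi_i} \, v_i v_i^\top .
$$

For each $s \in \{-1, 1\}^m$, let $R_s$ be the cone on which $s_i \langle v_i, x \rangle > 0$ for all $i \in \{1, \ldots, m\}$, and let $z_s = \sum_i s_i t_i v_i$. The inequality $\ln u \leq u - 1$ implies that, for $x \in R_s$,
\begin{equation}
\label{eq:domination}
\Psi(x) \leq \langle z_s, x \rangle - \frac{\| x \|^2 + \| z \|^2}{2} = - \frac{\| x - z_s \|^2}{2} - \frac{\| z \|^2 - \| z_s \|^2}{2} .
\end{equation}
Furthermore,
$$
\| z \|^2 - \| z_s \|^2 = 2 \sum_{i=1}^{m-1} (1 - s_i s_{i+1}) \, t_i t_{i+1} \langle v_i, v_{i+1} \rangle
$$
is strictly positive unless all the $s_i$ are equal.

For each positive integer $n$, take $p_i = \lceil n q_i / 2 \rceil$, so that $\delta_i = 2 p_i - n q_i \in [0, 2)$. The substitution $\bm{Z} = \sqrt{n} \, x$ shows that the ratio of the two expectations in~\eqref{eq:violation} equals $J_1(n) / J_0(n)$, where
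$$
J_j (n) = n^{d/2} \int_{\mathbb{R}^d} \big( n \langle v_0, x \rangle^2 \big)^j \, e^{n \Psi(x)} \prod_{i=1}^m \left( \frac{|\langle v_i, x \rangle|}{\xi_i} \right)^{\delta_i} dx .
$$
The last product is bounded by a polynomial in $\| x \|$, uniformly in $n$. By~\eqref{eq:domination}, the cones $R_s$ for which the $s_i$ are not all equal contribute an exponentially small amount as $n \to \infty$. The two remaining cones contribute equally, by symmetry.

On the cone containing $z$, set $x = z + y / \sqrt{n}$. Then $n \langle v_0, x \rangle^2 = \langle v_0, y \rangle^2$, because $z$ is orthogonal to $v_0$. The new integrand converges pointwise to $\langle v_0, y \rangle^{2j} \exp (- y^\top P y / 2)$ and, by~\eqref{eq:domination}, it is dominated by a fixed polynomial times $\exp (- \| y \|^2 / 2)$. Therefore,
$$
\lim_{n \to \infty} J_1(n) / J_0(n) = v_0^\top P^{-1} v_0 .
$$
Since $P \succeq I$, this limit is at most $\| v_0 \|^2$, with equality only if $P v_0 = v_0$. The latter is impossible because $v_0^\top (P - I) v_0 \geq (t_1 / \xi_1) \langle v_0, v_1 \rangle^2 > 0$. Hence~\eqref{eq:violation} holds for all large $n$.
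\end{proof}

\section{Discussion\label{sec:6}}

Taken together, Corollary~\ref{cor:1} and Proposition~\ref{prop:3} settle the block GPI for Wishart diagonals and integer exponents. For $d \geq 3$ and $\nu \in \mathcal{G}_d$, inequality~\eqref{eq:blockW} holds for all splits and all nonnegative integer exponents if and only if $\nu \neq 1$ or $\Sigma$ satisfies Condition~(IV). Proposition~\ref{prop:1} accounts for the exceptional case. Positive correlation holds for every $\nu \in \mathcal{G}_d$ provided that convexity is measured on the scale $h_\nu$, and the logarithm is convex on that scale exactly when $\nu \geq 2$.

Three questions are not settled here. The first concerns non-integer exponents when $\nu = 1$ and Condition~(IV) holds. In dimension~$3$, Zhao~\cite{Zhao} showed that all splits are then valid if the three powers $2p_i$ are at least~$1$, and that they need not be otherwise. The second is whether Corollary~\ref{cor:2} remains true for larger minors. The third concerns multivariate gamma distributions with $\nu \geq 2$ that exist although $\nu \notin \mathcal{G}_d$. The pairing~\eqref{eq:pairing} involves the off-diagonal entries of $W$, so the present argument does not reach them.

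\appendix

\section*{Appendix: Technical lemma}

\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}
\renewcommand{\thelemma}{A.\arabic{lemma}}

The following lemma supplies the positivity used in the proof of Proposition~\ref{prop:1}. In its proof, a family $y = (y_i)$ of symmetric matrices is identified with a block column. Thus $y y^\top \succeq 0$ has blocks $y_i y_j$, and $y^\top y = \sum_i y_i^2$.

\begin{lemma}
\label{lem:A1}
Let $\nu, \varepsilon \in (0, \infty)$ and $A \subseteq \{1, \ldots, d\}$. Each of the following functions of $w_A$ has a positive semidefinite Clifford Hessian at every $w \in \mathcal{S}_d^+$:
\begin{itemize}
\item[(a)] $u = h_\nu \{ \tr (M w_A) + \varepsilon \}$, where $M \succeq 0$;
\item[(b)] $u = \ln \det (w_S + \varepsilon I)$, where $S \subseteq A$ and $1 \leq |S| \leq \nu - 2$;
\item[(c)] $f = \Phi (u_1, \ldots, u_n)$, where $\Phi$ is smooth, convex, and non-decreasing in each argument, and the $u_a$ are smooth functions of $w_A$ with $H^{u_a} \succeq 0$ on $\mathcal{S}_d^+$.
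\end{itemize}
\end{lemma}

\begin{proof}
To prove (a), set $t = \tr (M w_A) + \varepsilon$ and $z_i = \sum_{\ell \in A} (M^{1/2})_{i\ell} \, x_\ell$. One has $\partial_{ij} u = h_\nu'(t) M_{ij}$ and $\partial_{i\ell} \partial_{jm} u = h_\nu''(t) M_{i\ell} M_{jm}$, where $h_\nu''(t) = - \nu h_\nu'(t) / (2t)$. Hence
$$
H^u = 2 \nu h_\nu'(t) \, (M^{1/2} \otimes I) \, (I - z z^\top / t) \, (M^{1/2} \otimes I).
$$
By~\eqref{eq:cliff}, $z^\top z = \sum_{\ell, m} M_{\ell m} x_\ell x_m = \tr (M w_A) I \preceq t I$. The matrices $z z^\top$ and $z^\top z$ have the same nonzero eigenvalues, so $H^u \succeq 0$.

To prove (b), note that only the blocks indexed by $S$ can be nonzero. Set $G = (w_S + \varepsilon I)^{-1}$ and $y_i = \sum_{\ell \in S} G_{i\ell} \, x_\ell$. Then $\partial_{ij} u = G_{ij}$ and $\partial_{i\ell} \partial_{jm} u = - (G_{ij} G_{\ell m} + G_{im} G_{j\ell}) / 2$, whence
$$
H^u_{ij} = 2 \{ \nu - \tr (G w_S) \} G_{ij} I - 2 y_j y_i .
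$$
By~\eqref{eq:cliff}, one has $y_j y_i = 2 (G w_S G)_{ij} I - y_i y_j$. Given that $\tr (G w_S) \leq |S|$ and $G w_S G \preceq G$, it follows that
$$
(H^u_{ij})_{i,j \in S} = 2 \big[ \{ \nu - \tr (G w_S) \} G - 2 G w_S G \big] \otimes I + 2 y y^\top \succeq 2 (\nu - |S| - 2) \, G \otimes I \succeq 0 .
$$

To prove (c), let $D_a$ be the block column whose $i$th entry is the symmetric matrix $\sum_{\ell \in A} (\partial_{i\ell} u_a) x_\ell$. With subscripts on $\Phi$ denoting partial derivatives, the chain rule gives
\begin{equation}
\label{eq:chain}
H^f = \sum_{a=1}^n \Phi_a H^{u_a} + 4 \sum_{a,b=1}^n \Phi_{ab} \, D_a D_b^\top .
\end{equation}
The first sum is positive semidefinite because each $\Phi_a \geq 0$, and so is the second because $(\Phi_{ab}) \succeq 0$.
\end{proof}

\end{document}
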